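\documentclass[preprint]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\eqd}{\stackrel{\mathrm{d}}{=}}
\newcommand{\rmd}{\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{Exact distribution of the transaction-confirmation time in priority queues with batch service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bitcoin transactions are confirmed in blocks of limited size, in order of their fees. Kasahara and Kawahara modeled this by a priority queue with batch service and approximated the mean confirmation time of each class. We determine the whole stationary distribution exactly, for Poisson arrivals of equal-size transactions that are served in order of arrival within each class. Suppose first that the blocks form any stationary process that is independent of the arrivals and keeps the queue stable. Then the confirmation time of each class is distributed as a secant slope of one explicit random convex function, which also gives the joint law of the backlogs of all classes. For i.i.d.\ block-generation times and a fixed block size, the confirmation time is a residual block-generation time plus an independent compound Poisson variable. We then solve the original model, in which mining pauses while the system is empty. Among block-generation times with finite variance, the earlier approximation is exact for all block sizes and arrival rates if and only if the distribution is exponential.
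\end{abstract}

\end{frontmatter}

\section{Introduction}

A Bitcoin transaction stays in the memory pool until a miner records it in a block. Space in a block is limited, and miners fill it with the transactions that pay most. A transaction with a small fee can therefore be overtaken many times. Its sender needs to know the chance of confirmation before a deadline, which the mean confirmation time does not provide.

Kasahara and Kawahara \cite{KK19} described this process by a queue with Poisson arrivals, general block-generation times and batches of at most $b$ transactions. Their Theorem~1 gives the mean confirmation time $f(\lambda)$ without priorities, in terms of $b$ constants determined by the complex roots of a characteristic equation. Their Theorem~2 treats priority classes with arrival rates $\lambda_1,\ldots,\lambda_c$. With $\lb_i=\lambda_1+\cdots+\lambda_i$, it amounts to
\begin{equation}\label{eq:KK}
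 E[T_i]\approx\frac{\lb_i f(\lb_i)-\lb_{i-1}f(\lb_{i-1})}{\lambda_i}
\end{equation}
for the confirmation time $T_i$ of class $i$. As they point out, this is an approximation, because it assumes a conservation law that their model does not satisfy. Exact means have since been obtained for the variant in which mining never pauses \cite{HLM21,SK26}.

In this paper, we find the distribution of $T_i$ in both settings. The main point is that, when mining never pauses, a difference quotient like \eqref{eq:KK} holds \emph{in distribution}:
\begin{equation}\label{eq:secant}
 T_i\eqd\frac{M(\lb_i)-M(\lb_{i-1})}{\lambda_i}.
\end{equation}
Here $M$ is the random convex function defined in \eqref{eq:M} below. The identity requires stability and a stationary block process independent of the arrivals, but block-generation times may be dependent and block sizes may be random. It comes from an exact description of the entire memory pool. For the model of \cite{KK19}, we show that the pauses add exactly one transaction to this pool, and we locate that transaction. This gives the distribution of every $T_i$, the exact means, and a formula for the error of \eqref{eq:KK}. The resulting formulas are series involving convolutions of the block-generation time. They contain no complex roots and no unknown constants.

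Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the models. The theorems are stated in Section~\ref{sec:analysis} and evaluated for exponential block-generation times in Section~\ref{sec:numerical}. Section~\ref{sec:conclusion} concludes, and the appendix contains the proofs.

\section{Related Work}\label{sec:related}

Queues with batch service go back to Bailey \cite{Bailey54}; see also \cite{CT83}. Following \cite{KK19}, Kawase and Kasahara \cite{KK20} studied mean confirmation times when an arrival cannot join the block being mined. Huberman, Leshno and Moallemi \cite{HLM21} computed the mean delay at every priority level for exponential block-generation times. In particular, the exactness of \eqref{eq:KK} in the exponential case is essentially known. Seo and Kim \cite{SK26} extended the mean delay to general i.i.d.\ block-generation times without pauses. Their formula is a contour integral, which needs the transform of the block-generation time to be analytic at the origin. The expectation of \eqref{eq:secant} gives these means under finite variance alone.

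Another line of work conditions on the backlog that a transaction finds, with exponential block-generation times. It includes exact transient analysis \cite{MMR23}, as well as Cram\'er--Lundberg and diffusion limits \cite{Koops18,GSKR24}. Our results concern the unconditional stationary law.

The closest precedent for our description of the memory pool is due to Formentin and Swart \cite{FS16}. They study a mailbox with a continuum of priorities, which corresponds to $b=1$ and exponential block-generation times. They link its scaling limit at the critical priority to the convex hull of Brownian motion. They also observe that the local Poisson density of tasks is proportional to the time since the priority level was last cleared. Theorem~\ref{th:pool} is an exact counterpart, valid at every stable load and for general block processes.

We use several known tools. The stationary regime is constructed as in Loynes \cite{Loynes62}. Lemma~\ref{lem:little} is the distributional form of Little's law \cite{HN71,KS88}. Lemma~\ref{lem:faces} adapts the Poisson description of concave majorants by Abramson and Pitman \cite[Theorem~7]{AP11}, which rests on Spitzer's cyclic lemma \cite{Spitzer56}. For the highest class, \eqref{eq:Psi} below is essentially Spitzer's identity. The coupling in the proof of Theorem~\ref{th:idle} uses the second-class particle idea from interacting particle systems. We are not aware of earlier versions of \eqref{eq:secant} for the lower classes, or of an exact solution of the priority model of \cite{KK19}.

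\section{Summary of Queueing Model}\label{sec:model}

\subsection{Transaction Confirmation Process}

Transactions have equal sizes and belong to classes $1,\ldots,c$, class~1 having the highest priority. The classes arrive in independent Poisson processes with rates $\lambda_i>0$. Put $\lb_0=0$ and $\lambda=\lb_c$.

When a block of capacity $b$ is completed, it confirms the $b$ pending transactions of highest priority, or all of them if there are fewer. Thus, as in \cite{KK19}, an arrival may enter the block being mined. Within a class, transactions are confirmed in order of arrival. We write $N_i$ for the stationary number of pending class-$i$ transactions, and $T_i$ for their stationary confirmation time. We consider two mechanisms of block generation.

\medskip\noindent\textbf{Model I (idle periods).}
This is the model of \cite{KK19}. Mining stops when the pool becomes empty and resumes at the next arrival. Each block has capacity $b$. The block-generation times are i.i.d.\ copies of a variable $S>0$, independent of the arrivals, with distribution $G$, transform $G^*(s)=E[e^{-sS}]$ and mean $m$. We assume $\lambda m<b$. No density is required.

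\medskip\noindent\textbf{Model C (continuous mining).}
The block epochs, marked by their positive integer capacities, form a stationary simple point process, almost surely nonempty and independent of the arrivals. Number the blocks backward from time $0$, so that block $n\ge0$ has age $x_n$ and capacity $b_n$, with $0<x_0<x_1<\cdots$. Put $B_0=0$ and $B_n=b_0+\cdots+b_{n-1}$. We assume
\begin{equation}\label{eq:stable}
 \limsup_{n\to\infty}\lambda x_n/B_n<1\quad\text{almost surely.}
\end{equation}
The stationary regime is the limit of systems started empty in the distant past.

In the \emph{renewal case} of Model C, $b_n=b$ and the epochs form a stationary renewal process with interval distribution $G$, where $\lambda m<b$. Then $x_n=x_0+\tau_n$, where $\tau_n=S_1+\cdots+S_n$ is a random walk with step distribution $G$. The age $x_0$ is independent of this walk and has density $(1-G(x))/m$.

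\subsection{Ranks and a Random Convex Function}

Give each class-$i$ transaction an independent \emph{rank}, uniform on $(\lb_{i-1},\lb_i]$. The pairs (rank, arrival time) form a unit-rate Poisson process on $(0,\lambda]\times\mathbb{R}$. In the \emph{ranked system}, each block takes the pending transactions of smallest rank. This changes only the order within classes, so $(N_1,\ldots,N_c)$ is unaffected. The symbol $T_i$ always refers to the original order.

Call a block \emph{$a$-full} if it is filled to capacity by transactions of rank at most $a$. In Model C, let $L(a)$ be the index of the most recent block that is not $a$-full.

Let $\Gamma_0=0$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process independent of everything else. Define
\begin{equation}\label{eq:M}
 M(a)=\sup_{n\ge0}\,(a x_n-\Gamma_{B_n}),\qquad
 D_i=\frac{M(\lb_i)-M(\lb_{i-1})}{\lambda_i}.
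\end{equation}
By \eqref{eq:stable} and the strong law of large numbers, only finitely many $n$ matter for $a$ in a neighborhood of $[0,\lambda]$. So $M$ is convex and piecewise linear there. We write $M'$ for its right derivative.

\section{Priority Queueing Analysis}\label{sec:analysis}

We treat Model C first and deduce the results for Model I from it.

\subsection{Distribution of the Memory Pool}

\begin{theorem}\label{th:pool}
In the ranked system of Model C, the following hold conditionally on the blocks.
\begin{enumerate}
\item[(a)] The processes $(x_{L(a)})_{0\le a\le\lambda}$ and $(M'(a))_{0\le a\le\lambda}$ have the same law.
\item[(b)] Given $L$, the pairs (rank, age) of the transactions pending at time $0$ form a unit-rate Poisson process on $\{(a,y):0<a\le\lambda,\ 0<y\le x_{L(a)}\}$.
\end{enumerate}
Consequently, for $z_1,\ldots,z_c\in[0,1]$,
\begin{equation}\label{eq:joint}
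 E\Big[\prod_{i=1}^c z_i^{N_i}\Big]
 =E\Big[\exp\Big(-\sum_{i=1}^c\lambda_i(1-z_i)D_i\Big)\Big].
\end{equation}
\end{theorem}

\begin{proof}
See \ref{app:pool}.
\end{proof}

\subsection{Transaction-Confirmation Time under Continuous Mining}

\begin{theorem}\label{th:secant}
In Model C, $T_i\eqd D_i$ for every class $i$. In the renewal case, the transform $\Psi_i(s)=E[e^{-sD_i}]$ is given for $s>0$ by
\begin{equation}\label{eq:Psi}
 \Psi_i(s)=\frac{1-G^*(s)}{ms}
 \exp\Big(-\sum_{n=1}^\infty\frac1n E\big[1-e^{-sJ_{i,n}}\big]\Big),
\end{equation}
where
\[
 J_{i,n}=\min\Big\{\tau_n,\ \frac{(\lb_i\tau_n-\Gamma_{nb})^+}{\lambda_i}\Big\}.
\]
Thus $T_i$ is then distributed as $x_0$ plus an independent compound Poisson variable.
\end{theorem}

\begin{proof}
See \ref{app:secant}.
\end{proof}

\noindent\textbf{Remark:} In the renewal case with $E[S^{k+1}]<\infty$, the $k$th cumulant of $T_i$ is that of $x_0$ plus $\sum_n E[J_{i,n}^k]/n$. If instead the contents of each block are fixed when its mining begins, a selected transaction waits one further block-generation time, and the transform becomes $G^*(s)\Psi_i(s)$.

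\subsection{Transaction-Confirmation Time with Idle Periods}

From now on $M$, $D_i$ and $\Psi_i$ refer to the renewal case. For $0\le a<b/m$, define
\begin{align}
 p(a)&=\exp\Big(-\sum_{n=1}^\infty\frac1n\Pr\{\Gamma_{nb}\le a\tau_n\}\Big),\label{eq:p}\\
 q(a)&=\frac{aE[S^2]}{2m}+\sum_{n=1}^\infty\frac1nE\big[(a\tau_n-\Gamma_{nb})^+\big],\label{eq:q}\\
 \Phi_a(s)&=\frac{1-G^*(s)}{ms}
 \exp\Big(-\sum_{n=1}^\infty\frac1nE\big[1-e^{-s\tau_n};\,\Gamma_{nb}\le a\tau_n\big]\Big).\label{eq:Phi}
\end{align}
We shall see that $p(a)>0$ is the fraction of blocks that are not $a$-full, that $q(a)=E[M(a)]$, and that $\Phi_a(s)=E[e^{-sM'(a)}]$. Put
\[
 P_0=\frac{p(\lambda)}{\lambda m+p(\lambda)},\qquad
 \beta_i=\frac{\lb_i\,p(\lambda)}{\lambda\,p(\lb_i)}\quad(0\le i\le c).
\]

\begin{theorem}\label{th:idle}
In Model I, the pool is empty with probability $P_0$, and the following hold.
\begin{enumerate}
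\item[(a)] For every class $i$ and $s>0$,
\begin{equation}\label{eq:idle}
 E[e^{-sT_i}]=P_0+(1-P_0)\Big\{\Psi_i(s)
 -\frac{s}{\lambda_i}\big(\beta_i\Psi_i(s)-\beta_{i-1}\Phi_{\lb_{i-1}}(s)\big)\Big\}.
\end{equation}
\item[(b)] For an integer $k\ge1$, $E[T_i^k]<\infty$ if and only if $E[S^{k+1}]<\infty$. If $E[S^2]<\infty$, then
\begin{equation}\label{eq:mean}
 E[T_i]=(1-P_0)\,\frac{q(\lb_i)-q(\lb_{i-1})+\beta_i-\beta_{i-1}}{\lambda_i}.
\end{equation}
\item[(c)] Let $\kappa$ be the last jump point of $M'$ in $(0,\lambda]$, or $0$ if there is none. Let $U_0$ be independent and uniform on $(0,\lambda]$, and let $I$ be the class of the rank $\max\{U_0,\kappa\}$. For $z_1,\ldots,z_c\in[0,1]$,
\[
 E\Big[\prod_{i=1}^c z_i^{N_i}\Big]
 =P_0+(1-P_0)E\Big[z_I\exp\Big(-\sum_{i=1}^c\lambda_i(1-z_i)D_i\Big)\Big].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See \ref{app:idle}.
\end{proof}

For a single class with arrival rate $a$, formula \eqref{eq:mean} evaluates the function in Theorem~1 of \cite{KK19} as
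\begin{equation}\label{eq:f}
 f(a)=\frac{m\,(1+q(a))}{am+p(a)}.
\end{equation}

\subsection{Error of the Work-Conserving Approximation}

In Model I, let
\[
 \varepsilon_i=\frac{\sum_{k\le i}\lambda_kE[T_k]}{\lb_i f(\lb_i)}-1.
\]
The approximation \eqref{eq:KK} is exact for all classes if and only if all $\varepsilon_i$ vanish. Recall that $S$ is new better than used in expectation (NBUE) if $E[(S-y)^+]\le m\Pr\{S>y\}$ for all $y\ge0$. It is new worse than used in expectation (NWUE) if the reverse inequality holds.

\begin{theorem}\label{th:error}
Consider Model I with $c\ge2$ and $E[S^2]<\infty$.
\begin{enumerate}
\item[(a)] With $a=\lb_i$,
\[
 \varepsilon_i=\frac{(1-P_0)(1-\beta_i)}{1+q(a)}
 \Big(\frac{p(a)q(a)}{am}-1\Big),\qquad |\varepsilon_i|\le\frac{2}{am}.
\]
\item[(b)] All $\varepsilon_i\le0$ if $S$ is NBUE, and all $\varepsilon_i\ge0$ if $S$ is NWUE.
\item[(c)] The approximation \eqref{eq:KK} is exact for every $b$ and all arrival rates with $\lambda m<b$ if and only if $S$ is exponential.
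\end{enumerate}
\end{theorem}

\begin{proof}
See \ref{app:error}.
\end{proof}

\noindent\textbf{Remark:} High total utilization alone does not make \eqref{eq:KK} accurate. As $\lambda_1\downarrow0$ with $\lambda$ fixed, $f(\lambda_1)\to m$, whereas
\[
 E[T_1]\to P_0m+(1-P_0)\frac{E[S^2]}{2m}.
\]
For constant block-generation times and large $\lambda m$, these limits differ by a factor close to two.

\section{Numerical Examples}\label{sec:numerical}

\subsection{Exponential Block-Generation Time}

The measurements in \cite{KK19} support an exponential block-generation time. In this case the series reduce to real roots of one equation. Put $\mu=1/m$. For $0\le a<b\mu$ and $s\ge0$, let $h(a,s)$ be the solution $h\ge0$ of
\begin{equation}\label{eq:h}
 a=h\Big\{s+\mu-\mu\Big(\frac{h}{1+h}\Big)^b\Big\}.
\end{equation}
With $r=h/(1+h)$, the right-hand side is $hs+\mu(r+\cdots+r^b)$. It is strictly increasing in $h$, so the solution exists, is unique, and is continuous in $s$.

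\begin{corollary}\label{cor:exp}
If $S$ is exponential, then in Model I and in the renewal case of Model C,
\begin{equation}\label{eq:exp}
 E[e^{-sT_i}]=\frac{\lambda_i+s\,h(\lb_{i-1},s)}{\lambda_i+s\,h(\lb_i,0)}.
\end{equation}
\end{corollary}

\begin{proof}
See \ref{app:exp}.
\end{proof}

\subsection{Two-Priority Case}

Consider a high class H and a low class L. Put $h_1=h(\lambda_H,0)$, $h_2=h(\lambda,0)$ and $r_1=h_1/(1+h_1)$. By \eqref{eq:exp}, $T_H$ is exponential with mean $h_1/\lambda_H$. Expanding the logarithm of \eqref{eq:exp} at $s=0$ gives
\[
 E[T_L]=\frac{h_2-h_1}{\lambda_L},\qquad
 \mathrm{Var}[T_L]=\frac{h_2^2-h_1^2}{\lambda_L^2}
 -\frac{2mh_1}{\lambda_L\{1-r_1^b-br_1^b/(1+h_1)\}}.
\]

Table~\ref{tab:num} uses the values of \cite{KK19}: $m=544.09$~s, $b=1750$, and rates $\lambda_H=0.90466$ and $\lambda_L=0.068082$ per second. Both rates are multiplied by a common factor. The means in the first row agree with the analytical values in \cite{KK19}. In all three rows the standard deviation for class L exceeds its mean, and their ratio grows with the demand.

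\begin{table}[ht]
\centering
\caption{Confirmation times in seconds, to three significant digits.}
\label{tab:num}
\begin{tabular}{crrr}\hline
Factor & Mean and s.d.\ of $T_H$ & Mean of $T_L$ & S.d.\ of $T_L$\\\hline
1 & 562 & 647 & 778\\
2 & 752 & 1,630 & 2,380\\
3 & 1,840 & 18,800 & 27,000\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Under continuous mining, one random convex function determines the stationary memory pool and the confirmation-time distribution of every class. The model with idle periods differs from it by a single transaction. This replaces the approximate means of \cite{KK19} by exact distributions and identifies the error of the approximation. The proofs depend on Poisson arrivals, equal transaction sizes and fixed priorities. Variable sizes and fee increases after submission are not covered.

\appendix

\section{Proofs of Theorems in Priority Queueing Analysis}

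\subsection{Proof of Theorem \ref{th:pool}}\label{app:pool}

Fix the blocks. Extend the arrivals to all ranks in $(0,\infty)$, which has no effect on ranks at most $\lambda$. Let $\mathcal{A}$ be the resulting unit-rate Poisson process of pairs (rank, age). Almost surely its ranks are distinct. We compare the two families
\[
 H_n(a)=\mathcal{A}\big((0,a]\times(0,x_n]\big)-B_n,\qquad
 \widetilde H_n(a)=ax_n-\Gamma_{B_n}.
\]
For an integer $K$, let $L^K(a)$ and $\widetilde L^K(a)$ be their largest maximizers over $0\le n\le K$.

\medskip\noindent\emph{Step 1: the pending transactions.}
Start the system empty just after block $K$. Transactions of rank at most $a$ are unaffected by the others. By Lindley's recursion, the number of them pending at time $0$ is $\max_{n\le K}H_n(a)$.

A point $(a,y)$ of $\mathcal{A}$ is therefore pending if and only if this maximum jumps at $a$. Since $H_n(a)=H_n(a-)+\mathbf{1}\{y\le x_n\}$ and the $H_n$ are integer valued,
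\begin{equation}\label{eq:pending}
 (a,y)\text{ is pending}\iff y\le x_{L^K(a-)}.
\end{equation}

\medskip\noindent\emph{Step 2: the path of the maximizer.}
This step applies to both families, and we write it for $H$. For $n<k$, the difference $H_k-H_n$ is nondecreasing and right continuous, is negative at $0$, and tends to infinity. Hence $L^K$ is a right-continuous step function that increases from $0$ to $K$. Define
\begin{align*}
 V_{nk}&=\min\{a:H_k(a)\ge H_n(a)\},\\
 F_{nk}&=\{H_l(V_{nk}-)<H_n(V_{nk}-)\text{ for all }n<l<k\}.
\end{align*}
In the first family the differences are integer valued with unit jumps, and in the second they are continuous. So on $F_{nk}$ we have $H_l(V_{nk})\le H_n(V_{nk})=H_k(V_{nk})$ for $n<l<k$. By monotonicity, the following holds on $F_{nk}$:
\begin{equation}\label{eq:local}
 \begin{array}{l}
 n\text{ is the only maximizer over }\{n,\ldots,k\}\text{ when }a<V_{nk},\\
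 k\text{ is a maximizer over }\{n,\ldots,k\}\text{ when }a\ge V_{nk}.
 \end{array}
\end{equation}

Let $0=n_0<n_1<\cdots<n_r=K$, and write $V_j=V_{n_{j-1}n_j}$. We claim that, up to a null set, $L^K$ takes exactly the values $n_0,\ldots,n_r$ if and only if
\begin{equation}\label{eq:event}
 F_{n_0n_1}\cap\cdots\cap F_{n_{r-1}n_r}\cap\{V_1<\cdots<V_r\}
\end{equation}
occurs, and that its jump points are then $V_1,\ldots,V_r$.

Suppose \eqref{eq:event} occurs and $V_j\le a<V_{j+1}$, where $V_0=0$ and $V_{r+1}=\infty$. Applying \eqref{eq:local} to each segment gives $H_l(a)\le H_{n_j}(a)$ for $l\le n_j$, and $H_l(a)<H_{n_j}(a)$ for $n_j<l\le K$. Thus $L^K(a)=n_j$.

Conversely, suppose $L^K$ jumps from $n$ to $k$ at $v$. Then $H_l(a)<H_n(a)$ for $n<l\le k$ and $a<v$, while $H_k(v)\ge H_n(v)$. So $v=V_{nk}$. The inequalities for $n<l<k$ stay strict as $a\uparrow v$. For $H$ this holds because the functions are piecewise constant. For $\widetilde H$ it holds because almost surely no three of the lines meet at a point. Hence $F_{nk}$ occurs, which proves the claim.

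\medskip\noindent\emph{Step 3: one segment has the same law in both families.}
Fix $n<k$, and put $d=B_k-B_n$. List the points of $\mathcal{A}$ in the strip $(0,\infty)\times(x_n,x_k]$ by increasing rank. Then $V_{nk}$ is the rank of the $d$th point, so it is distributed as $\Gamma_d/(x_k-x_n)$. The ages of the first $d-1$ points are independent, uniform on $(x_n,x_k]$, and independent of $V_{nk}$. The event $F_{nk}$ says that, for each $n<l<k$, fewer than $B_l-B_n$ of these ages are at most $x_l$.

In the second family, $\widetilde V_{nk}=(\Gamma_{B_k}-\Gamma_{B_n})/(x_k-x_n)$ has the same distribution. The numbers
\[
 y_t=x_n+(\Gamma_{B_n+t}-\Gamma_{B_n})/\widetilde V_{nk},\qquad 1\le t<d,
\]
are the order statistics of $d-1$ independent uniform variables on $(x_n,x_k]$, and are independent of $\widetilde V_{nk}$. The event $\widetilde F_{nk}$ says that $y_{B_l-B_n}>x_l$ for each $n<l<k$. This is the same condition as before. Hence
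\[
 (V_{nk},\mathbf{1}_{F_{nk}})\eqd(\widetilde V_{nk},\mathbf{1}_{\widetilde F_{nk}}).
\]
In each family, these pairs are independent over the segments in \eqref{eq:event}. By Step~2, the processes $L^K$ and $\widetilde L^K$ have the same law.

On the event \eqref{eq:event}, relation \eqref{eq:pending} says that the pool consists of all points of age at most $x_0$ and, for each $j$, the points of the $j$th strip with rank greater than $V_j$. The event \eqref{eq:event} and the values $V_j$ depend only on the first $B_{n_j}-B_{n_{j-1}}$ points of the $j$th strip, $1\le j\le r$. Apply the strong Markov property in the rank variable to each strip. It shows that, given $L^K$, the pool is a unit-rate Poisson process on $\{(a,y):0<y\le x_{L^K(a)}\}$.

\medskip\noindent\emph{Step 4: the stationary system.}
By \eqref{eq:stable} and the strong law, $H_n(\lambda)$ and $\widetilde H_n(\lambda)$ tend to $-\infty$. Both families are nondecreasing in $a$, and $H_0,\widetilde H_0\ge0$. So on $[0,\lambda]$ the functions $L^K$ and $\widetilde L^K$ and the pool are almost surely constant in $K$ for large $K$. The conclusions of Step~3 therefore hold on $[0,\lambda]$ with $K=\infty$. The right derivative of a finite maximum of affine functions is the largest slope among the maximizers, so $x_{\widetilde L^\infty(a)}=M'(a)$.

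It remains to identify $L^\infty$. Just before block $n$, the number of pending transactions of rank at most $a$ is $b_n+\max_{k>n}(H_k(a)-H_n(a))$. So block $n$ is not $a$-full if and only if $H_k(a)<H_n(a)$ for all $k>n$. The smallest such $n$ is the largest maximizer, and hence $L=L^\infty$. This proves (a) and (b).

Finally, given the blocks and $L$, the $N_i$ are independent Poisson variables with means $\int_{\lb_{i-1}}^{\lb_i}x_{L(a)}\,\rmd a$. By (a), these means have the joint law of $(\lambda_iD_i)_i$. This gives \eqref{eq:joint}.\qed

\subsection{Proof of Theorem \ref{th:secant}}\label{app:secant}

\begin{lemma}\label{lem:little}
In the stationary regime of either model, $E[z^{N_i}]=E[e^{-\lambda_i(1-z)T_i}]$ for $0\le z<1$.
\end{lemma}

\begin{proof}
Mining does not pause while a tagged class-$i$ transaction is pending, and later class-$i$ arrivals cannot pass it. Its confirmation time is therefore independent of those arrivals. Moreover, for $k\ge1$, we have $N_i\ge k$ if and only if the $k$th most recent class-$i$ arrival is pending. Campbell's formula gives
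\[
 \Pr\{N_i\ge k\}
 =\lambda_i\int_0^\infty\Pr\{T_i>t\}\,e^{-\lambda_it}\frac{(\lambda_it)^{k-1}}{(k-1)!}\,\rmd t.
\]
The right-hand side is the probability that an independent Poisson process of rate $\lambda_i$ has at least $k$ points in $[0,T_i)$. So $N_i$ is mixed Poisson with parameter $\lambda_iT_i$.
\end{proof}

Lemma~\ref{lem:little} and \eqref{eq:joint} give $E[e^{-sT_i}]=E[e^{-sD_i}]$ for $0<s\le\lambda_i$. By analyticity this holds for all $s>0$, so $T_i\eqd D_i$.

\begin{lemma}\label{lem:faces}
In the renewal case, let $\nu$ be the restriction of the measure
\[
 \sum_{n\ge1}\frac1n\Pr\{(\tau_n,\Gamma_{nb})\in\cdot\,\}
\]
to $\{(\sigma,\gamma):\gamma\le\lambda\sigma\}$. Then $\nu$ is finite. If $\Pi$ is a Poisson process with intensity $\nu$, independent of $x_0$, then
\begin{equation}\label{eq:faces}
 (M(a))_{0\le a\le\lambda}\eqd
 \Big(ax_0+\sum_{(\sigma,\gamma)\in\Pi}(a\sigma-\gamma)^+\Big)_{0\le a\le\lambda}.
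\end{equation}
\end{lemma}

\begin{proof}
We have $M(a)=ax_0+\sup_n(a\tau_n-\Gamma_{nb})$, and the supremum is independent of $x_0$. Take the segments of $\widetilde L^K$ from Step~2 above, and let $(\sigma_j,\gamma_j)$ be the increment of $(\tau_n,\Gamma_{nb})$ over the $j$th segment. The $j$th jump point is $\gamma_j/\sigma_j$, so
\[
 \max_{n\le K}(a\tau_n-\Gamma_{nb})=\sum_j(a\sigma_j-\gamma_j)^+.
\]

Fix $n$, and put $v=\Gamma_{nb}/\tau_n$. The $n$ numbers $vS_l-(\Gamma_{lb}-\Gamma_{(l-1)b})$ have sum zero, and their partial sums of lengths $0,\ldots,n-1$ are almost surely distinct. Exactly one cyclic shift makes all proper partial sums negative, namely the shift that starts at the maximum. Cyclic shifts preserve the law of the steps and the value of $(\tau_n,\Gamma_{nb})$. Thus
\[
 \Pr\{\widetilde F_{0n},\ (\tau_n,\Gamma_{nb})\in\cdot\,\}
 =\frac1n\Pr\{(\tau_n,\Gamma_{nb})\in\cdot\,\}.
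\]

Now take $K$ independent, with $\Pr\{K=k\}=(1-\theta)\theta^k$ for $k\ge0$. Put $\nu_\theta=\sum_n(\theta^n/n)\Pr\{(\tau_n,\Gamma_{nb})\in\cdot\,\}$, whose total mass is $-\log(1-\theta)$. By \eqref{eq:event}, the probability of $r$ segments with increments in $\rmd w_1,\ldots,\rmd w_r$ is
\[
 (1-\theta)\prod_{j=1}^r\nu_\theta(\rmd w_j)
\]
on the set where the slopes $\gamma_j/\sigma_j$ increase. Slopes have no atoms under $\nu_\theta$. So this is the law of a Poisson process with intensity $\nu_\theta$, listed by increasing slope.

Let $\theta\uparrow1$. With probability tending to one, the maximum over $n\le K$ equals the supremum on all of $[0,\lambda]$. Also,
\[
 \exp(-\nu_\theta\{\gamma\le\lambda\sigma\})\ \ge\
 \Pr\{\lambda\tau_n<\Gamma_{nb}\text{ for all }n\ge1\}>0,
\]
because the walk has negative drift. Hence $\nu$ is finite, and the restricted Poisson processes converge to $\Pi$ in total variation.
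\end{proof}

For all $\sigma,\gamma>0$,
\[
 \frac{(\lb_i\sigma-\gamma)^+-(\lb_{i-1}\sigma-\gamma)^+}{\lambda_i}
 =\min\Big\{\sigma,\frac{(\lb_i\sigma-\gamma)^+}{\lambda_i}\Big\}.
\]
Since $E[e^{-sx_0}]=(1-G^*(s))/(ms)$, the exponential formula for $\Pi$ gives \eqref{eq:Psi}.\qed

\subsection{Proof of Theorem \ref{th:idle}}\label{app:idle}

Lemma~\ref{lem:faces} shows that $E[M(a)]=q(a)$ and $E[e^{-sM'(a)}]=\Phi_a(s)$. Together with Theorem~\ref{th:pool}(a), it gives $\Pr\{L(a)=0\}=p(a)$. The intervals before block $0$ are i.i.d.\ with distribution $G$, as they are before a typical block. So $p(a)$ is the fraction of blocks that are not $a$-full.

\medskip\noindent\emph{Coupling.}
Take the ranked system of Model C in the renewal case. The blocks that are not $\lambda$-full leave the pool empty. They divide time into i.i.d.\ cycles of mean length $m/p(\lambda)$. At the start of a cycle, make a second copy of the system that contains one additional transaction, with an independent rank $U_0$ uniform on $(0,\lambda]$. Give both copies the same arrivals and blocks.

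Throughout the cycle, the second pool equals the first together with one extra transaction, whose rank we call $U$. Arrivals clearly preserve this property. For blocks there are two cases.
\begin{itemize}
\item Suppose the first pool has at least $b$ transactions, and let $v$ be its $b$th smallest rank. If $U>v$, both copies confirm the same transactions. If $U<v$, the second copy confirms $U$ in place of $v$. So $U$ is replaced by $\max\{U,v\}$, and the second pool remains nonempty.
\item Suppose the first pool has fewer than $b$ transactions. Then both pools are emptied, and the cycle ends.
\end{itemize}
The second copy therefore runs through exactly one busy period of the ranked version of Model I. That model alternates between such busy periods and idle periods of mean $1/\lambda$. By the renewal-reward theorem, it is empty with probability
\[
 \frac{1/\lambda}{1/\lambda+m/p(\lambda)}=P_0.
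\]
Otherwise its pool is distributed as the stationary pool of Model C together with the extra transaction.

By the update rule, $U\le a$ if and only if $U_0\le a$ and all blocks so far in the current cycle are $a$-full. The latter condition is $L(a)=L(\lambda)$. So $U$ is the maximum of $U_0$ and the last jump point of $L$ in $(0,\lambda]$, if there is one. The variable $U_0$ is independent of Model C. Theorem~\ref{th:pool} now gives (c).

\medskip\noindent\emph{Proof of (a).}
Use the representation \eqref{eq:faces}, and put $U=\max\{U_0,\kappa\}$. The event $\{U\le a\}$ says that $U_0\le a$ and that $\Pi$ has no point with $a<\gamma/\sigma\le\lambda$. Its probability is $(a/\lambda)\,p(\lambda)/p(a)$. It is independent of $x_0$ and of the points with $\gamma/\sigma\le a$. On $\{U\le\lb_{i-1}\}$, the function $M$ is affine on $[\lb_{i-1},\lambda]$, so $D_i=M'(\lb_{i-1})$. Therefore
\[
 E[e^{-sD_i};U\le\lb_i]=\beta_i\Psi_i(s),\qquad
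 E[e^{-sD_i};U\le\lb_{i-1}]=\beta_{i-1}\Phi_{\lb_{i-1}}(s).
\]
In (c), take $z_i=1-s/\lambda_i$ and $z_k=1$ for $k\ne i$. Then
\[
 z_I=1-\frac{s}{\lambda_i}\mathbf{1}\{\lb_{i-1}<U\le\lb_i\}.
\]
Lemma~\ref{lem:little} gives \eqref{eq:idle} for $0<s\le\lambda_i$, and analyticity extends it to all $s>0$.

\medskip\noindent\emph{Proof of (b).}
By Lemma~\ref{lem:little}, the $k$th factorial moment of $N_i$ is $\lambda_i^kE[T_i^k]$. By (c), given a nonempty pool, $N_i$ differs by at most one from a mixed Poisson variable with parameter $\lambda_iD_i$. So $E[T_i^k]<\infty$ if and only if $E[D_i^k]<\infty$.

We have $x_0\le D_i\le M(\lambda)/\lambda_i$, and $E[x_0^k]=E[S^{k+1}]/((k+1)m)$. By the theorem of Kiefer and Wolfowitz \cite{KW56}, the maximum of a random walk whose step $X$ has finite negative mean has a finite $k$th moment if $E[(X^+)^{k+1}]<\infty$. Applying this to $X=\lambda S-\Gamma_b$ proves the moment criterion. Finally, (c) gives
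\[
 \lambda_iE[T_i]=E[N_i]=(1-P_0)\big(\lambda_iE[D_i]+\beta_i-\beta_{i-1}\big),
\]
which is \eqref{eq:mean}.\qed

\subsection{Proof of Theorem \ref{th:error}}\label{app:error}

Write $p=p(a)$ and $q=q(a)$. Let $W=\sup_n(a\tau_n-\Gamma_{nb})$. Then $q=aE[x_0]+E[W]<\infty$ and $\Pr\{W=0\}=p$.

\medskip\noindent\emph{Proof of (a).}
Put $\eta=p/a$. Then $p(\lambda)/\lambda=\beta_i\eta$ and $1-P_0=m/(m+\beta_i\eta)$. By \eqref{eq:mean} and \eqref{eq:f},
\[
 \sum_{k\le i}\lambda_kE[T_k]=\frac{m(q+\beta_i)}{m+\beta_i\eta},\qquad
 af(a)=\frac{m(q+1)}{m+\eta}.
\]
Hence
\[
 \varepsilon_i=\frac{(1-\beta_i)(q\eta-m)}{(1+q)(m+\beta_i\eta)},
\]
which is the stated formula. Since $p(\cdot)$ is nonincreasing, $0\le\beta_i\le1$, with $\beta_i<1$ for $i<c$. It follows that $-1/(1+q)\le\varepsilon_i\le1/(am)$. The bound follows because $q\ge aE[x_0]\ge am/2$.

\medskip\noindent\emph{Proof of (b).}
Let $\zeta$ be the first $n$ with $a\tau_n-\Gamma_{nb}>0$, and let $Z$ be the value of the walk at that time. Then $\Pr\{\zeta<\infty\}=1-p$, and the strong Markov property gives $pE[W]=E[Z;\zeta<\infty]$.

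Put $Y_n=\Gamma_{nb}/a-\tau_{n-1}$, which is positive on $\{\zeta\ge n\}$. The pair $(Y_n,\mathbf{1}\{\zeta\ge n\})$ is independent of $S_n$. If $S$ is NBUE, then
\[
 E[Z;\zeta=n]=aE[(S_n-Y_n)^+;\zeta\ge n]\le am\Pr\{\zeta=n\}.
\]
So $pE[W]\le am(1-p)$. Integrating the NBUE inequality over $y$ gives $E[x_0]\le m$. Together these yield $pq\le am$, and hence $\varepsilon_i\le0$. For NWUE, every inequality is reversed.

\medskip\noindent\emph{Proof of (c).}
An exponential variable is both NBUE and NWUE, so \eqref{eq:KK} is exact for it.

Conversely, suppose \eqref{eq:KK} is always exact. By (a) with $i=1$, we have $pq=am$ for all $b$ and all $0<a<b/m$. As $a\downarrow0$, we have $p\to1$, and $E[W]/a\to0$ by dominated convergence. Hence $E[x_0]=m$, and the identity becomes
\begin{equation}\label{eq:rigid}
 pE[W]=am(1-p).
\end{equation}
We have $W\eqd(W+aS-\Gamma_b)^+$, with independent terms on the right. The density of $\Gamma_b$ is at most one, so
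\[
 \Pr\{\Gamma_b<aS\}\le1-p\le\Pr\{\Gamma_b<aS\}+E[W].
\]
By \eqref{eq:rigid}, $E[W]=o(1-p)$. Therefore $1-p\sim\Pr\{\Gamma_b<aS\}$ as $a\downarrow0$.

Put $m_k=E[S^k]/k!$. For $k\ge1$ and $x\ge0$,
\begin{equation}\label{eq:gamma}
 \Pr\{\Gamma_k<x\}\le\frac{x^k}{k!},\qquad
 E[(x-\Gamma_k)^+]\le\frac{x^{k+1}}{(k+1)!},
\end{equation}
and in each inequality the ratio of the two sides tends to one as $x\downarrow0$. If $m_b<\infty$, dominated convergence and \eqref{eq:rigid} give
\begin{equation}\label{eq:limit}
 E[W]/a^{b+1}\to m\,m_b.
\end{equation}
Since $E[W]\ge E[(aS-\Gamma_b)^+]$, Fatou's lemma gives $m_{b+1}\le m\,m_b$. By induction on $b$, we obtain $m_k\le m^k$ for all $k$, and \eqref{eq:limit} holds for all $b$.

For $k\ge n$, the multinomial theorem now yields
\[
 \frac{E[\tau_n^k]}{k!}\le\binom{k+n-1}{n-1}m^k\le(4m)^k.
\]
By \eqref{eq:gamma}, the $n$th term of the series for $E[W]$ in \eqref{eq:q} is at most $(4am)^{nb+1}$. The terms with $n\ge2$ therefore sum to $O(a^{2b+1})$, while the first term is asymptotic to $m_{b+1}a^{b+1}$. Comparison with \eqref{eq:limit} gives $m_{b+1}=m\,m_b$ for every $b$. Thus $E[S^k]=k!\,m^k$ for all $k$, and these moments determine the exponential distribution.\qed

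\subsection{Proof of Corollary \ref{cor:exp}}\label{app:exp}

For exponential $S$, the pending transactions evolve as the same Markov chain in both models. So the left-hand side of \eqref{eq:idle} equals $\Psi_i(s)$.

Fix $0<a\le\lambda$ and $s>0$. In Model C, let $Q$ be the number of pending transactions of rank at most $a$, and put $u_k=E[e^{-sx_{L(a)}};Q=k]$. The age $x_{L(a)}$ grows at unit rate and is reset to zero by each block that finds $Q<b$. Blocks form a Poisson process and see time averages, so $\Pr\{Q<b\}=p(a)$. Stationarity gives
\begin{align*}
 (s+a+\mu)u_0&=\mu p(a)+\mu u_b,\\
 (s+a+\mu)u_k&=au_{k-1}+\mu u_{k+b},\qquad k\ge1.
\end{align*}
Since $(a+\mu)/(s+a+\mu)<1$, this system has at most one bounded solution. With $h=h(a,s)$ and $r=h/(1+h)$, equation \eqref{eq:h} reads $(s+a+\mu)r=a+\mu r^{b+1}$. So the solution is $u_k=\mu p(a)r^{k+1}/a$.

Summing over $k$ and using Theorem~\ref{th:pool}(a), we get $\Phi_a(s)=p(a)h(a,s)/(am)$. Letting $s\downarrow0$ gives $h(a,0)=am/p(a)$. Consequently,
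\[
 (1-P_0)\beta_i=P_0\,h(\lb_i,0),\qquad
 (1-P_0)\beta_{i-1}\Phi_{\lb_{i-1}}(s)=P_0\,h(\lb_{i-1},s),
\]
where both sides of the second identity vanish for $i=1$. Substituting these into \eqref{eq:idle} and dividing by $P_0>0$ gives
\[
 \Psi_i(s)=1-\frac{s}{\lambda_i}\big(h(\lb_i,0)\Psi_i(s)-h(\lb_{i-1},s)\big),
\]
which is \eqref{eq:exp}.\qed

\end{document}
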